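\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\Id}{I_{\rm d}}
\newcommand{\Iq}{I_{\rm q}}
\newcommand{\Imax}{\overline{I}}
\newcommand{\Pmax}{\overline{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Short Proof of the Three-Stage Optimum\\ of Inverter Dynamic Voltage Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Guo, Pal and Jabr on optimal dynamic voltage support (DVS). An inverter with positive available power feeds a Th\'evenin grid with positive voltage, resistance and reactance, and its positive-sequence voltage is maximized under current, active power and stability limits. The theorem says that the optimum is unique and passes through three stages (S1--S3) with explicit thresholds. When the current is referred to the grid voltage, the current limit and the upper power limit are disks, and so is every weighted average of the two. The triangle inequality maximizes the voltage on each averaged disk. The extreme weights give S1 and S3 with their thresholds, and the intermediate value theorem gives S2. No derivative is taken. The proof also yields a closed form for S2, which the original theorem describes implicitly.
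\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{uring} a voltage sag, an inverter can raise the voltage at the point of common coupling (PCC) through its choice of active and reactive currents. This choice is restricted by its current rating, by the power available on its dc side, and by the need to remain synchronized. Optimal dynamic voltage support (DVS) asks for the admissible currents that give the highest voltage.

The best injection under the current limit alone was studied in, e.g., \cite{CA}. Guo, Pal and Jabr \cite[Theorem~3]{GPJ} solved the nonconvex program with all three restrictions. They showed that its optimum is unique and lies in one of three stages, and later based a model-free controller on this result \cite{GPJ2}.

Two other lines of work supply ideas used here. Streitmatter, Joswig-Jones and Zhang \cite{SJZ,SJZ2} refer the current to the grid voltage, so that power and squared voltage are each a multiple of the squared current magnitude plus an affine term. From this they prove that the output region of a current-limited inverter is convex. The same algebra underlies the classical power circle diagram. In optimization, replacing several constraints by a weighted sum is known as surrogate relaxation \cite{GP}. Weighted combinations of balls, and exact relaxations for the farthest point of an intersection of balls, are studied in \cite{Beck,XYW}. Neither the change of frame nor the averaging is therefore new in itself. We use these ideas but no theorem from these papers.

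To our knowledge, the argument in \cite{GPJ} is the only existing proof of the three-stage theorem. It leaves room for simplification:
\begin{itemize}
\item It needs four auxiliary programs, a compactness argument and six lemmas, two for each stage.
\item For two of the programs, it compares the Karush--Kuhn--Tucker points with the possible irregular and nondifferentiable points.
\item It describes the second stage only through a nonlinear equation.
\end{itemize}

The contributions of this paper are the following.
\begin{itemize}
\item Firstly, under the assumptions of \cite{GPJ}, listed in \eqref{ass}, we construct one family of voltage bounds indexed by $t\in[0,1]$. Its equality case gives existence, optimality and uniqueness together. The three stages are $t=0$, $0<t<1$ and $t=1$.
\item Secondly, under the same assumptions, we obtain the second stage in closed form.
\end{itemize}

Section II recalls the model, and Section III states and interprets the results. Section IV checks the closed form on a published test case, and Section V concludes. The Appendix contains the complete proofs.

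\section{Problem Statement}
\subsection{Inverter and Grid Modeling}
We use the positive-sequence model of \cite{GPJ}. The d-axis follows the PCC voltage, whose magnitude is $V$. The control variable is $u:=\Id+j\Iq$, and the current magnitude and active power are
\begin{align}
I=|u|,\qquad P=\tfrac32V\Id .
\end{align}
The grid is a source of magnitude $V_g$ behind the impedance $Z=r+jx=ze^{j\alpha}$. The current limit is $\Imax$, and the power limits are $\underline P$ and $\Pmax$. Throughout,
\begin{align}\label{ass}
V_g,\ r,\ x,\ \Imax,\ \Pmax>0,\qquad \underline P\le0 .
\end{align}
Thus $0<\alpha<90^\circ$ and $-\alpha={\rm atan2}(-x/z,r/z)$.

\subsection{Voltage Equation}
Let the PCC voltage lead the grid voltage by $\theta$. Kirchhoff's law and the angle stability requirement read
\begin{align}\label{kvl}
V-Zu=V_ge^{-j\theta},\qquad |\theta|\le90^\circ .
\end{align}
The imaginary part of \eqref{kvl} is
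\begin{align}\label{sin}
r\Iq+x\Id=V_g\sin\theta .
\end{align}
Hence \eqref{kvl} has a real solution $(V,\theta)$ exactly when
\begin{align}\label{stab}
|r\Iq+x\Id|\le V_g ,
\end{align}
and its real part then gives
\begin{align}\label{V}
V(u)=\sqrt{V_g^2-(r\Iq+x\Id)^2}+r\Id-x\Iq .
\end{align}
The functions $V(u)$ and $P(u)$ are defined only where \eqref{stab} holds.

\section{Optimal Dynamic Voltage Support}
The global optimal DVS program of \cite{GPJ} is
\begin{align}
\textbf{g-ODVS:}\quad\max_{u}\quad&V(u)\notag\\
{\rm s.t.}\quad&I(u)\le\Imax,\quad \underline P\le P(u)\le\Pmax,\\
&|r\Iq+x\Id|\le V_g,\quad V(u)\ge0 .\notag
\end{align}

\subsection{Geometry}
The feasible set can be nonconvex in the $u$-plane, whose axes turn with the PCC voltage. For the phasor $\dot I=ue^{j\theta}$, which is referred to the grid voltage, the picture is simpler. There $I\le\Imax$ is a disk centered at $0$, and $P\le\Pmax$ is a disk centered at $-V_g/(2r)$. The objective $V=|V_g+Z\dot I|$ is $z$ times the distance from $\dot I$ to $-V_g/Z$. So we look for the point of an intersection of two disks that is farthest from a given point. The other constraints will be verified at that point.

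\subsection{Optimality Analysis}
Put $\nu:=\sqrt{V_g^2+8r\Pmax/3}$, and consider the conditions
\begin{align}
{\rm C1:}\quad&\Pmax\ge P_b:=\frac32\Big(\frac rzV_g\Imax+r\Imax^2\Big),\\
{\rm C2:}\quad&\Imax\ge I_b:=\sqrt{\frac{V_g^2}{2r^2}+\frac{2\Pmax}{3r}+\frac{x^2-r^2}{2r^2z^2}V_g\nu}.
\end{align}

\emph{Theorem 1 (Guo, Pal and Jabr):} Under \eqref{ass}, g-ODVS has exactly one optimum $u^\star$. Conditions C1 and C2 never hold together, and the stages are as follows.
\begin{enumerate}
\item Stage 1 (S1): C1 holds if and only if
\begin{align}\label{S1}
\Id^\star=\frac rz\Imax,\qquad \Iq^\star=-\frac xz\Imax .
\end{align}
\item Stage 2 (S2): C1 and C2 both fail if and only if $u^\star$ differs from the points \eqref{S1} and \eqref{S3} and equals $\Imax e^{j\varphi^\star}$, where $\varphi^\star$ is the only angle with
\begin{align}\label{S2}
P(\Imax e^{j\varphi^\star})=\Pmax,\qquad -90^\circ\le\varphi^\star\le-\alpha .
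\end{align}
\item Stage 3 (S3): C2 holds if and only if
\begin{align}\label{S3}
\Id^\star=\frac{\nu-V_g}{2z},\qquad \Iq^\star=-\frac{x(\nu+V_g)}{2rz}.
\end{align}
\end{enumerate}

\emph{Remark 1:} The clause ``differs from the points \eqref{S1} and \eqref{S3}'' is implicit in \cite{GPJ}. It matters only when $\Pmax=P_b$ or $\Imax=I_b$, where adjacent stages meet and the S1 or S3 point also fits \eqref{S2}. If C1 or C2 holds strictly, the power or current limit is slack at $u^\star$, so \eqref{S2} cannot describe $u^\star$.

\emph{Corollary 1:} Assume \eqref{ass} and that C1 and C2 both fail. Put
\begin{align*}
a:=\frac{2\Pmax/3-r\Imax^2}{V_g},\qquad b:=\sqrt{\Imax^2-a^2}.
\end{align*}
Then $b$ is real and positive, and the optimum is given by
\begin{align}\label{closed}
V^\star&=\sqrt{V_g^2+z^2\Imax^2+2V_g(ra+xb)},\notag\\
\Id^\star&=\frac{2\Pmax}{3V^\star},\qquad \Iq^\star=-\sqrt{\Imax^2-(\Id^\star)^2}.
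\end{align}

\subsection{Geometric Illustration}
Averaging the two disk inequalities with weights $1-t$ and $t$ gives a disk that contains their intersection. If the farthest point of this disk lies in the intersection, it is also the farthest point of the intersection. This can happen in three ways:
\begin{itemize}
\item In S1, the farthest point of the current disk ($t=0$) obeys the power limit. This is C1.
\item In S3, the farthest point of the power disk ($t=1$) obeys the current limit. This is C2.
\item In S2, the farthest point violates the power limit at $t=0$ and the current limit at $t=1$. In between, it passes through a point common to the two boundary circles.
\end{itemize}

\section{Numerical Example}
Case B of \cite{GPJ} has $V_g=0.4$, $z=0.1$, $r/x=2$ and $\Imax=1.5$ in per unit, with $95.4$~kW available on a $250$~kW base. The per-unit system absorbs the factor $3/2$, so $2\Pmax/3$ is replaced by $0.3816$. Corollary~1 gives $a\approx0.4509$ and $b\approx1.4306$, and then
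\begin{align*}
V^\star\approx0.5157,\qquad \Id^\star\approx0.740,\qquad \Iq^\star\approx-1.305 .
\end{align*}
The voltage agrees with the value $0.5157$ that \cite{GPJ} obtains from the nonlinear equations. This check plays no part in the proofs.

\section{Conclusion}
Under the assumptions \eqref{ass}, the three-stage theorem follows from a change of reference frame, the triangle inequality on an averaged disk, and the intermediate value theorem. The proof shows that
\begin{enumerate}
\item C1 and C2 are the feasibility tests for the two ends of a single path of candidate points;
\item the S2 optimum is an intersection point of two circles, which explains its closed form.
\end{enumerate}

\appendices
\section{Proofs of Theorem 1 and Corollary 1}
\subsection{Preliminaries}
For a phasor $\dot I\in\mathbb C$, define
\begin{align*}
g(\dot I)&:=r|\dot I|^2-r\Imax^2,\\
h(\dot I)&:=r|\dot I|^2+V_g\re\dot I-\tfrac23\Pmax .
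\end{align*}
Say that $u$ \emph{matches} $\dot I$ if, for some $V\ge0$ and $|\theta|\le90^\circ$,
\begin{align}\label{match}
V_g+Z\dot I=Ve^{j\theta},\qquad u=\dot Ie^{-j\theta}.
\end{align}

\emph{Lemma 1:} Every feasible $u$ matches some phasor. Whenever \eqref{match} holds, $u$ satisfies \eqref{sin} and \eqref{stab}, and
\begin{align*}
V(u)=V,\quad I(u)=|\dot I|,\quad P(u)=\Pmax+\tfrac32h(\dot I).
\end{align*}

\emph{Proof:} Relation \eqref{match} is \eqref{kvl} multiplied by $e^{j\theta}$. This gives everything except the last identity. For that, with $*$ denoting conjugation,
\begin{align*}
V\Id=\re\big[(V_g+Z\dot I)^*\dot I\big]=V_g\re\dot I+r|\dot I|^2 .\tag*{$\square$}
\end{align*}

Let $d:=V_g/(2r)$ and $t\in[0,1]$. Completing the square gives
\begin{align}\label{avg}
(1-t)g(\dot I)+t\,h(\dot I)=r\big(|\dot I+td|^2-\rho_t^2\big),
\end{align}
where
\begin{align*}
\rho_t:=\sqrt{t^2d^2+(1-t)\Imax^2+2t\Pmax/(3r)}>0 .
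\end{align*}
The voltage phasor at the center $\dot I=-td$ is
\begin{align*}
c_t:=V_g-tdZ=(1-t/2)V_g-jtdx .
\end{align*}
Its real part is positive and its imaginary part is nonpositive. So $\theta_t:=\arg c_t$ lies in $(-90^\circ,0]$ and is continuous in $t$. Define
\begin{align*}
\dot I_t&:=-td+\rho_te^{j(\theta_t-\alpha)},\\
u_t&:=\dot I_te^{-j\theta_t},\qquad V_t:=|c_t|+z\rho_t>0 .
\end{align*}
Then $V_g+Z\dot I_t=V_te^{j\theta_t}$, so $u_t$ matches $\dot I_t$. Write $g_t:=g(\dot I_t)$ and $h_t:=h(\dot I_t)$. Both are continuous in $t$, and \eqref{avg} gives
\begin{align}\label{zero}
(1-t)g_t+t\,h_t=0 .
\end{align}

\emph{Lemma 2:} If $g_t\le0$ and $h_t\le0$, then $u_t$ is the unique optimum of g-ODVS.

\emph{Proof:} By Lemma 1, $V(u_t)=V_t$ and $u_t$ meets every constraint except possibly $P\ge\underline P$. If $t>0$, then \eqref{zero} forces $h_t=0$, so $P(u_t)=\Pmax>0$. If $t=0$, then $u_0=\Imax e^{-j\alpha}$ has positive real part, so $P(u_0)>0$. Thus $u_t$ is feasible.

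Now let $u$ be any feasible point, matching $\dot I$. Since $g(\dot I)\le0$ and $h(\dot I)\le0$, \eqref{avg} gives $|\dot I+td|\le\rho_t$. Therefore
\begin{align}\label{tri}
V(u)=\big|c_t+Z(\dot I+td)\big|\le|c_t|+z\rho_t=V_t .
\end{align}
As $c_t\ne0$, equality requires $Z(\dot I+td)=z\rho_te^{j\theta_t}$, that is, $\dot I=\dot I_t$. Then \eqref{match} gives $\theta=\theta_t$ and $u=u_t$. \qed

\subsection{Proof of Theorem 1}
\emph{Proof of Part 1):} At $t=0$, the point $u_0=\dot I_0=\Imax e^{-j\alpha}$ is \eqref{S1}. We have $g_0=0$ and $h_0=\frac23(P_b-\Pmax)$, so C1 means $h_0\le0$. If C1 holds, $u_0$ is the unique optimum by Lemma~2. Otherwise $u_0$ violates the power limit and is not an optimum.

\emph{Proof of Part 3):} At $t=1$ we have $c_1=d(r-jx)$, so $\theta_1=-\alpha$. Also $\rho_1=\nu/(2r)$. Hence
\begin{align*}
u_1=\frac{\nu e^{-j\alpha}-V_ge^{j\alpha}}{2r},
\end{align*}
which is \eqref{S3}. Since $\cos2\alpha=(r^2-x^2)/z^2$,
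\begin{align*}
|u_1|^2=\frac{\nu^2+V_g^2-2V_g\nu\cos2\alpha}{4r^2}=I_b^2 .
\end{align*}
So C2 means $g_1\le0$, while $h_1=0$ by \eqref{zero}. If C2 holds, $u_1$ is the unique optimum by Lemma~2. Otherwise $u_1$ violates the current limit and is not an optimum.

Since $\sin\theta_0\ne\sin\theta_1$, \eqref{sin} shows that $u_0\ne u_1$. They cannot both be the unique optimum, so C1 and C2 never hold together.

\emph{Proof of Part 2):} Suppose that C1 and C2 both fail. Then $h_0>0=g_0$ and $g_1>0=h_1$. By the intermediate value theorem, $g_t=h_t$ for some $t\in(0,1)$, and \eqref{zero} makes both values zero. By Lemma 2, $u^\star=u_t$ is the unique optimum. It has $I=\Imax$ and $P=\Pmax$.

It remains to identify its angle $\varphi^\star$. From $P>0$ and $V>0$ we get $\Id^\star>0$. From \eqref{sin} and $\theta_t\le0$ we get $\Iq^\star/\Id^\star\le-x/r$. Thus $\varphi^\star$ satisfies \eqref{S2}. For $-90^\circ\le\varphi\le-\alpha$ we have $-90^\circ<\varphi+\alpha\le0$, so
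\begin{align*}
V(\Imax e^{j\varphi})=\sqrt{V_g^2-z^2\Imax^2\sin^2(\varphi+\alpha)}+z\Imax\cos(\varphi+\alpha)
\end{align*}
is positive and increasing wherever it is defined. On the same range, $\cos\varphi$ is nonnegative and strictly increasing. Hence $P=\frac32V\Imax\cos\varphi$ is strictly increasing, and \eqref{S2} has no other solution. This paragraph also applies to $u_0$ when $\Pmax=P_b$ and to $u_1$ when $\Imax=I_b$, as stated in Remark~1.

Finally, by Parts 1) and 3), $u^\star$ differs from both \eqref{S1} and \eqref{S3} exactly when C1 and C2 both fail. This completes the equivalence in Part 2). A unique optimum has been exhibited in every case. \qed

\subsection{Proof of Corollary 1}
Take $t$ as in the proof of Part 2). The equations $g_t=h_t=0$ give $|\dot I_t|=\Imax$ and $\re\dot I_t=a$. Since $-180^\circ<\theta_t-\alpha<0$, we have $\im\dot I_t=\rho_t\sin(\theta_t-\alpha)<0$. So $\dot I_t=a-jb$ with $b>0$. Expanding $|V_g+Z\dot I_t|^2$ gives $V^\star$ in \eqref{closed}. The currents follow from $P=\Pmax$, $I=\Imax$ and $\Iq^\star<0$. \qed

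\end{document}
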